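# Optimal deterministic competitive ratio for online TSP with time cost and one unserved request per node

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online traveling salesman problem (OL-TSP) in which the cost is the makespan plus $B\ge1$ times the total waiting time, and each node holds at most one unserved request at a time. For the truncated line segment $[-L,L]$, Wu, He and Yu stated a lower bound of $1+0.75LB$ and an upper bound of $1+LB$. We prove that the optimal deterministic competitive ratio, with an additive constant allowed, is exactly $1+2LB$. This makes the lower bound best possible and shows that the earlier upper bound cannot hold as stated. More generally, the ratio is $1+(N-1)B$ on every $N$-node network with integer edge lengths. For line instances that an offline server can serve without any waiting, we give a strictly $(1+(0.75L+0.5)B)$-competitive algorithm, which is within $B/2$ of the deterministic optimum for that class.

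**Keywords** Online algorithm · Traveling salesman problem · Per-unit-time cost · Competitive ratio

## 1 Introduction

Consider a relief vehicle that attends to sites along a road. Calls arrive over time and must all be answered, and a site calls again only after its previous call has been answered. The vehicle should finish early, but it also pays for every moment that a site waits. Wu et al. (2020) modeled this as OL-TSP with per-unit-time cost. Their main results concern the segment $[-L,L]$: a lower bound of $1+0.75LB$ (their Theorem 3) and a ratio of $1+LB$ for their Observe and Move algorithm (their Theorem 4). We know of no later improvement of either bound.

For the makespan alone, Blom et al. (2001) showed the value of non-zealous servers, and Bjelde et al. (2020) gave tight bounds on the line. For the waiting time alone, Blum et al. (1994) observed that no bounded ratio is possible even on two points. Later work restricts the adversary (Krumke et al. 2002), provides lookahead (Allulli et al. 2008), or varies the speed of the server (Simroth and Souza 2009). Gutiérrez et al. (2006) studied requests with deadlines on the truncated line. Online service with delay (Azar et al. 2017) also adds waiting cost to travel cost, but movement there takes no time. These results do not determine the ratio in the present model.

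We make three contributions, all for deterministic algorithms and with at most one unserved request per node.

1. We determine the optimal ratio, $1+(N-1)B$, on every $N$-node network with integer edge lengths. An additive constant is allowed in this ratio.
2. On the segment this gives $1+2LB$, so no algorithm has the ratio claimed in Theorem 4 of Wu et al. Without an additive constant, the optimal ratio lies between $1+2LB$ and $1+(2L+3.5)B$.
3. We treat *traceable* instances, in which every request appears at the current position of an offline server. The lower-bound instances of Wu et al. are traceable, and their Lemma 1 is meant to reduce the upper-bound analysis to such requests once the two servers have separated. On this class we improve $1+LB$ to $1+(0.75L+0.5)B$, with no additive constant. This matches their lower bound up to $B/2$.

Thus the restriction to traceable instances changes the optimal ratio by a factor tending to $8/3$ as $L$ grows.

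Section 2 fixes the model. Section 3 treats general networks, Sect. 4 the truncated line segment, and Sect. 5 the uniform metric space. Section 6 concludes.

## 2 Preliminaries

A *network* is a connected graph with $N\ge2$ nodes and positive integer edge lengths. One node is the origin. Fix a closed walk from the origin through all nodes, and let $H$ be its length. The server starts at the origin at time 0 and moves continuously with speed at most one. It may wait or turn anywhere.

An instance is a finite sequence of requests $R_i=(r_i,l_i)$, ordered by release time $r_i$, where $l_i$ is a node. Request $R_i$ is served at the first time $s\ge r_i$ at which the server is at $l_i$. It is *unserved* during $[r_i,s)$, and its waiting time is $s-r_i$. The makespan is the first time at which all requests have been served and the server is at the origin. The cost is the makespan plus $B\ge1$ times the total waiting time. We write $c_{online}$ and $c_{opt}$ for the online and optimal offline costs.

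As in Sect. 4 of Wu et al. (2020), we impose the *one-request rule*: no request is released at a node where the online server has another unserved request.

An online algorithm learns of each request at its release and is not told which request is the last. By continuity, its trajectory up to time $t$ depends only on requests released before $t$. We consider only algorithms that finish every instance, since all others have infinite cost.

An algorithm is *$\rho$-competitive* if $c_{online}\le\rho\,c_{opt}+C$ for a constant $C$ independent of the instance. It is *strictly* $\rho$-competitive if $C=0$. Its competitive ratio is the infimum of the values $\rho$ for which it is $\rho$-competitive.

## 3 OL-TSP with per-unit-time cost on networks

### 3.1 A lower bound

As in the classical lower bound for paging (Sleator and Tarjan 1985), our adversary requests again what the algorithm has just disposed of. An offline server can serve these requests cheaply by following the online server. The difficulty is that the online server may abandon some requests forever, and a follower would pay for those too. We therefore start with a long delay between a service and the next request, and halve it in stages. In each stage the offline server catches up by skipping a loop whose nodes are certain to be visited again.

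**Theorem 1** *On any network, no deterministic online algorithm has competitive ratio less than $1+(N-1)B$. This holds even if release times are integers and the offline server must also have at most one unserved request per node.*

**Proof** Fix an algorithm. Choose $J\ge1$ with $2^J\ge H$, and put $d_j=2^{J-j}$ for $0\le j\le J$.

*Step 1. The requests.* Release one initial request at each node, at the time when the fixed closed walk, started at time 0, first reaches it. Suppose the $i$th online service takes place at node $v_i$ at time $s_i$, and put $u_i=\lfloor s_i\rfloor$. Release a new request $Q_i$ at $v_i$ at time $u_i+\delta_i$, where the delay $\delta_i$ is a positive integer chosen below. This time is later than $s_i$, so the process is well defined and obeys the one-request rule.

There are infinitely many services, since otherwise a finite instance would be left unfinished. Distances are integers, so $u_1$ is at least the distance from the origin to $v_1$. For $i<k$ we also have

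$$u_k-u_i\ge \operatorname{dist}(v_i,v_k),\qquad\text{and}\qquad u_k-u_i\ge\delta_i\ \text{ if } v_i=v_k. \tag{1}$$

In particular, the integers $u_i$ are strictly increasing.

*Step 2. The delays.* Put $n_0=0$. For $j=1,\dots,J$, suppose that $\delta_i$ has been fixed for $i\le n_{j-1}$. Consider the infinite run in which all later delays equal $d_j$. From some index greater than $n_{j-1}$ onward, every node that is served is served infinitely often.

Take the first repetition of a node from that index onward. This gives indices $n_{j-1}<p_j<q_j$ such that $v_{p_j}=v_{q_j}$, while $v_{p_j},\dots,v_{q_j-1}$ are distinct and each is served infinitely often. Choose $n_j>q_j$ so large that

- each of these nodes is served at an index in $(q_j,n_j]$, and
- $u_{n_j}\ge u_{p_j}+2d_j$.

Fix $\delta_i=d_j$ for $n_{j-1}<i\le n_j$. Later choices affect only releases after $s_{n_j}$, so they do not change the first $n_j$ services. Finally, put $\delta_i=1$ for $i>n_J$.

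For $K>n_J$, let $\sigma_K$ consist of the initial requests and $Q_1,\dots,Q_K$. Up to time $s_K$, the algorithm behaves on $\sigma_K$ as in the infinite run.

*Step 3. The offline cost.* The offline server first follows the closed walk and serves the initial requests at their release times. It is back at the origin by time $d_0$. With $q_0=1$, it then visits $v_i$

- at time $u_i+d_{j-1}$ if $q_{j-1}\le i\le p_j$, for $j=1,\dots,J$;
- at time $u_i+1$ if $q_J\le i\le K$.

It skips the indices $p_j<i<q_j$. By (1), every move between consecutive indices is feasible. The step from $p_j$ to $q_j$ needs no movement, and it is feasible because

$$u_{q_j}+d_j\ge u_{p_j}+2d_j=u_{p_j}+d_{j-1}.$$

We check that each $Q_i$ is served, and that this happens no later than the release of the next request $Q_k$ at its node, if there is one.

*Case 1. $q_j\le i\le n_j$ for some $j\ge1$, or $i>n_J$.* The request is served at its release.

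*Case 2. $n_{j-1}<i\le p_j$.* The request is released at $u_i+d_j$ and served by $u_i+2d_j$. If $k\le n_j$, then $Q_k$ is released at $u_k+d_j\ge u_i+2d_j$. If $k>n_j$, it is released after $u_{n_j}\ge u_i+2d_j$.

*Case 3. $p_j<i<q_j$.* By construction, $k$ exists and lies in $(q_j,n_j]$. The offline server is at $v_i$ when $Q_k$ is released, so $Q_i$ is served by then.

Hence the offline server never has two unserved requests at one node. Cases 2 and 3 concern a fixed finite set of requests, whose waiting times are bounded independently of $K$. Thus $c_{opt}\le u_K+C_0$, with $C_0$ independent of $K$.

*Step 4. The online cost.* Let $t^*$ be the latest release time among the initial requests and $Q_1,\dots,Q_{n_J}$. Suppose a node has no unserved request at a time $t\in[t^*,u_K)$. Then it equals $v_i$ for some $i$ with $s_i\le t<u_i+\delta_i$. Necessarily $i>n_J$, so $\delta_i=1$ and $u_i=\lfloor t\rfloor$. At most one index has this property.

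At least $N-1$ requests are therefore unserved throughout $[t^*,u_K)$, and

$$c_{online}\ge u_K+(N-1)B(u_K-t^*).$$

Letting $K\to\infty$ proves the theorem. ∎

### 3.2 Rest and Tour algorithm and its competitive ratio

While the server stands at a node, at most $N-1$ requests are unserved. A matching algorithm should therefore stand at a node almost all the time, while keeping each rest short compared with the elapsed time.

**Rest and Tour Algorithm.** For $k=1,2,\dots$:

1. Stay at the origin for $k$ time units, and then for as long as no request is unserved.
2. Traverse the fixed closed walk at unit speed.

**Theorem 2** *On any network, Rest and Tour satisfies*

$$c_{online}\le(1+(N-1)B)\,c_{opt}+O\big(1+\sqrt{c_{opt}}\big),$$

*where the implied constant depends only on the network and $B$. Its competitive ratio is $1+(N-1)B$, which is optimal among deterministic algorithms.*

**Proof** Put $T=c_{opt}$, so all releases occur by time $T$. Let $K$ be the number of tours. If $K=0$, all requests are at the origin and the algorithm is optimal.

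A tour serves every request released by its start. So if $K\ge2$, tour $K-1$ starts by time $T$. For every $K\ge1$ it follows that $K(K-1)/2\le T$, and hence $K\le1+\sqrt{2T}$. It also follows that the last tour starts by $T+H+K$, so the makespan is at most $T+2H+K$.

At most $N-1$ requests are unserved during rests, and at most $N$ during the $HK$ time units of touring. Therefore

$$c_{online}\le(1+(N-1)B)(T+2H+K)+BHK.$$

For every $\varepsilon>0$, the resulting $O(1+\sqrt T)$ term is at most $\varepsilon T$ plus a constant. Theorem 1 gives optimality. ∎

## 4 OL-TSP with per-unit-time cost on truncated line segment

Here the nodes are the integers in $[-L,L]$, where $L\ge3$ is an integer, and the origin is 0.

### 4.1 The optimal ratio

**Theorem 3** *The optimal deterministic competitive ratio on the truncated line segment is $1+2LB$. Moreover, there is a strictly $(1+(2L+3.5)B)$-competitive algorithm.*

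**Proof** The first statement follows from Theorems 1 and 2 with $N=2L+1$. The second is proved in Appendix A, using the classical elevator rule. ∎

We call an instance with $n$ requests *traceable* if

$$|l_1|\le r_1\qquad\text{and}\qquad |l_{i+1}-l_i|\le r_{i+1}-r_i\quad(1\le i<n).$$

Equivalently, an offline server can serve every request at its release. Then $c_{opt}=r_n+|l_n|$. The rest of this section concerns these instances.

### 4.2 A lower bound for traceable instances

The following bound, its sweeping adversary and its division into two cases are due to Wu et al. (2020). We give a complete proof because we rely on it for this particular class.

**Theorem 4** *No deterministic online algorithm has competitive ratio less than $1+0.75LB$ on traceable instances.*

**Proof** To *offer* a node means to release a request there unless one is already unserved. After an offer, the node has an unserved request until the next online visit.

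Release nothing before time $L$. By symmetry, assume that the online server is then in $[-L,0]$. Put $e_j=(-1)^jL$ and $T_j=(2j+1)L$. In pass $j\ge0$, the offline server travels from $e_j$ to $e_{j+1}$ and offers each node $v$ at time $\theta_j(v)=T_j+|v-e_j|$.

*Case 1. For some $j$, the online server does not visit $e_j$ during $[T_j,T_{j+1})$.*

Take the first such $j$, and assume by symmetry that $e_j=L$. The offline server stops at $-L$. Nothing more is released until the online server reaches its unserved request at $L$, at some time $t_0\ge T_{j+1}$. Then offer $-L+i$ at time $t_0+i$, for $0\le i\le L$. Put $t_1=t_0+L$. After $t_0$, the online server cannot reach a node $v\le0$ before time $t_1+|v|$.

For $k=1,2,\dots$, at time $t_1+k$ offer the node of $[-L,0]$, if any, that the online server visited during $[t_1+k-1,t_1+k)$. There is at most one such node, and its absolute value is less than $k$. Nodes offered at steps $k<k'$ are at integer distance less than $k'-k+1$. Hence the instance is traceable.

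From time $t_1$ on, at least $L$ of these $L+1$ nodes have unserved requests. Stopping after arbitrarily many steps gives a ratio of at least $1+LB$.

*Case 2. For every $j$, the first online visit to $e_j$ at or after $T_j$ occurs at a time $T_j+\lambda_j$ with $\lambda_j<2L$.*

We have $\lambda_0\ge L$. Also $\lambda_{j+1}\ge\lambda_j$, because crossing the segment takes time $2L$.

Let $v$ satisfy $|v-e_j|>\lambda_j/2$. The online server is at $e_j$ at time $T_j+\lambda_j$, so it cannot visit $v$ during $[\theta_j(v),\theta_j(v)+\lambda_j)$. Thus $v$ has an unserved request throughout this interval. For fixed $v$ these intervals are disjoint, since the $\lambda_j$ are nondecreasing and

$$\theta_j(v)-\theta_{j-1}(v)=2|v-e_j|>\lambda_j.$$

At least $2L-\lambda_j/2$ nodes qualify. Each pass therefore contributes waiting time at least $\lambda_j(2L-\lambda_j/2)\ge1.5L^2$.

Stop at time $T_{K+2}$. Then $c_{opt}\le2LK+6L$ and $c_{online}\ge2LK+1.5L^2BK$. Let $K\to\infty$. ∎

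### 4.3 Delayed Tracking algorithm and its competitive ratio

The algorithm replays the request sequence with lag $L$. We first show that this is feasible. Requests released at one node within time $L$ of each other then wait at most $L$ in total. We finish by bounding the number of such groups.

#### 4.3.1 Delayed Tracking algorithm

Call a request *regular* if it is released at time 2 or later. Call it *early* if it is released before time 2 and is not at the origin.

In a traceable instance an early request is at $1$ or $-1$, and is released at time 1 or later. It cannot be reached from the origin before time 2, so traceability and the one-request rule allow at most one early request. Requests at the origin before time 2 precede every request elsewhere and are served at once.

**Delayed Tracking Algorithm**

1. Give each regular request $R_i$ the appointment time $A_i=r_i+L$. Give an early request the appointment time $A_i=r_i+1$. Keep the appointments in a list, in order of release.
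2. If the list is nonempty, move at unit speed to the node of its first appointment. Stay there until the appointment time, and then delete the appointment. Do this even if the request was already served in passing.
3. While the list is empty, move to the origin at unit speed and wait there.

**Lemma 1** *On a traceable instance, the server keeps every appointment.*

**Proof** The first appointment is reached in time from the origin. Let $R_h$ and $R_i$ have consecutive appointments, and suppose the one for $R_h$ is kept. The request $R_i$ is regular. Let $x$ be the position of the server at time $r_i$.

*Case 1. Either $r_i\le A_h$, or $x\ne0$ and $xl_i\le0$.* From time $A_h$ the server travels straight from $l_h$ to $l_i$. It arrives at time

$$A_h+|l_i-l_h|\le r_h+L+(r_i-r_h)=A_i.$$

*Case 2. Otherwise.* The server heads for $l_i$ at time $r_i$. Either $x=0$, or $x$ and $l_i$ have the same sign. The distance is therefore at most $L$. ∎

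#### 4.3.2 Competitive ratio

Put $\gamma=3+2/L$ and $\eta=1-2/L$, so that $\gamma+\eta=4$.

**Lemma 2** *Let $(t_1,v_1),\dots,(t_m,v_m)$ be a traceable sequence with $m\ge1$ and $t_m+|v_m|\le T$. Suppose that any two entries at the same node are at least $L$ apart in time. Then*

$$Lm\le(0.75L+0.5)\,T-(0.5L+1)\,t_1+L.$$

**Proof** Split the sequence greedily into maximal blocks of consecutive entries with distinct nodes.

Consider a block other than the last. Let it have $k$ entries and first node $a$. Let $b$ be the first node of the next block, and let $\tau$ be the time between the first entries of the two blocks. Appendix B proves

$$\gamma\tau\ge4k+\eta(|b|-|a|). \tag{2}$$

Now let the last block have $k$ entries and start at node $a$ at time $T-\tau$. Let $D$ be the length of the smallest interval containing its nodes and the origin. Then $k\le D+1$ and $|a|\le D$. A walk from $a$ to 0 that covers this interval has length at least $2D-|a|$. Hence

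$$\gamma\tau+\eta|a|\ge2\gamma D-(\gamma-\eta)|a|\ge4D\ge4k-4.$$

Summing over all blocks gives $\gamma(T-t_1)\ge4m-4-\eta|v_1|$. Since $|v_1|\le t_1$, we obtain

$$4m\le\gamma T-(\gamma-\eta)t_1+4.$$

Multiply by $L/4$. ∎

**Theorem 5** *Delayed Tracking is strictly $(1+(0.75L+0.5)B)$-competitive on traceable instances.*

**Proof** Put $T=c_{opt}=r_n+|l_n|$. If there are no appointments, the algorithm is optimal. If the only appointment belongs to an early request, then $T\ge2$ and $c_{online}=T+1+B\le(1+B)T$. We may therefore assume that there is a regular request. By Lemma 1, the makespan is at most $T+L$.

Scan the regular requests in order. If the current request $R_i$ has the same node as a previously marked request released in $[r_i-L,r_i]$, put it in that request's group. Otherwise mark it and start a new group. The marked requests $(t_1,v_1),\dots,(t_m,v_m)$ satisfy the hypotheses of Lemma 2.

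The server is at $v_j$ at time $t_j+L$. So all waiting intervals of group $j$ lie in $[t_j,t_j+L]$. They are disjoint by the one-request rule. Each group thus has total waiting time at most $L$.

We need a better bound for the first group. Suppose the server reaches $v_1$ for its appointment at time $t_1+\omega$. It stays there until $t_1+L$, so this group waits at most $\omega$ in total. Let $W$ be the combined waiting time of this group and the early request, if any. We claim that

$$W\le2t_1-2. \tag{3}$$

*Case 1. There is no early request.* Then $W\le|v_1|\le t_1\le2t_1-2$, since $t_1\ge2$.

*Case 2. An early request is released at time $r\in[1,2)$.* It waits one time unit, and its node is within distance $t_1-r$ of $v_1$. If $t_1\le r+1$, then $\omega\le1\le2t_1-3$. Otherwise

$$\omega\le(t_1-r-1)+(t_1-r)\le2t_1-3.$$

This proves (3).

Combining (3) with Lemma 2 gives

$$W+Lm\le(0.75L+0.5)T-(0.5L-1)(t_1-2)\le(0.75L+0.5)T.$$

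Finally, since $B\ge1$,

$$c_{online}\le T+L+B\big(W+L(m-1)\big)\le T+B(W+Lm)\le\big(1+(0.75L+0.5)B\big)T.\qquad∎$$

## 5 Uniform metric space

The uniform metric space is the complete graph with unit edges on the origin and $n$ further nodes. Theorems 1 and 2 apply with $N=n+1$.

**Corollary 1** *If nodes may be requested repeatedly, subject to the one-request rule, the optimal deterministic competitive ratio on the uniform metric space is $1+nB$.*

Wu et al. (2020, Theorem 6) state the ratio $1+B$ for a greedy algorithm, based on a calculation with one request per node. For $n\ge2$, the corollary shows that no deterministic algorithm has this ratio once repeated requests are allowed.

## 6 Conclusion

With at most one unserved request per node, the optimal deterministic competitive ratio is $1+(N-1)B$ on networks with integer edge lengths, and $1+2LB$ on the truncated line segment. On traceable line instances it lies between $1+0.75LB$ and $1+(0.75L+0.5)B$. The remaining gap of $B/2$, the exact strict ratio on general line instances, and the effect of randomization are left open.

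## Appendix A. The strict bound in Theorem 3

The server moves at unit speed and keeps its direction while an unserved request lies ahead. Otherwise it turns toward the remaining unserved requests. If there are none, it heads for the origin and waits there.

Let $[-a,b]$ be the smallest interval containing the origin and all requests, and put $w=a+b$. The server stays in this interval. If $w=0$ it is optimal, so assume $w\ge1$.

Let an optimal solution have makespan $T\ge2w$ and total waiting time $F$. Let $f_v$ be the time of its first visit to node $v\in[-a,b]$. Then $f_v$ is at least $|v|$ plus twice the number of nodes already visited on the other side of the origin. Each of the $ab$ pairs of nodes on opposite sides is counted once, so

$$\sum_v f_v\ge\sum_v|v|+2ab=\frac{w(w+1)}2+ab.$$

The online waiting time has three parts.

1. *Waiting at each node $v$ before time $f_v$.* The optimal solution also incurs this waiting, so the total is at most $F$.

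2. *Waiting at each node $v$ during $[f_v,T]$.* By the one-request rule, the total is at most $(w+1)T-w(w+1)/2-ab$.

3. *Waiting after time $T$.* There are no further releases. Suppose some request is still unserved, and let $g$ nodes of $[-a,b]$ lie strictly ahead of the server. Requests at these nodes are served within times $1,\dots,g$, respectively. Requests at the other nodes are served within times $2g+i$, for $0\le i\le w-g$. The total is at most
$$\frac{w(w+1)}2+g(w+2-g)\le\frac{w(w+1)}2+\frac{(w+2)^2}4.$$

The sum of the three parts is at most

$$F+(w+1)T+\frac{(a-b)^2}4+w+1.$$

Since $|a-b|\le\min\{w,2L-w\}$, we have $(a-b)^2/4\le(2L-w)T$. Also $w+1\le T$. The total waiting time is therefore at most $F+(2L+2)T$.

The makespan is at most $T+3w\le2.5T$. As $B\ge1$,

$$c_{online}\le2.5T+(2L+2)BT+BF\le\big(1+(2L+3.5)B\big)(T+BF).\qquad∎$$

## Appendix B. Inequality (2) in Lemma 2

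Reflection preserves (2), so assume $a\le b$ and put $\Delta=b-a$. By maximality of the block, the node $b$ occurs in it. Write its leftmost and rightmost nodes as $a-\alpha$ and $b+\beta$. Then

$$\alpha,\beta\ge0,\qquad\beta\le L-b,\qquad k\le\alpha+\Delta+\beta+1.$$

Join the entries of the block and the first entry of the next block by a trajectory of speed at most one. It runs from $a$ to $b$ in time $\tau$ and visits both extreme nodes, so

$$\tau\ge\Delta+2\alpha+2\beta. \tag{4}$$

Call its part between the two entries at $b$ the *loop*. The loop lasts at least $L$.

*Case 1. The entry at $a-\alpha$ occurs no later than the start of the loop.* Then

$$\tau\ge\Delta+2\alpha+L. \tag{5}$$

*Case 1.1. $b\ge0$.* Add $\gamma-2$ times (4) to twice (5). Using $2L-4=2\eta L$ and $\beta\le L-b$, we get

$$\gamma\tau-4k\ge(2\gamma-4)\alpha+\eta(2L-\Delta-2\beta)\ge\eta(a+b)\ge\eta(|b|-|a|).$$

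*Case 1.2. $b<0$.* Add twice (4) to $\gamma-2$ times (5). Using $(\gamma-2)L=L+2$, we get

$$\gamma\tau-4k\ge(2\gamma-4)\alpha-\eta\Delta+L-2\ge-\eta\Delta=\eta(|b|-|a|).$$

*Case 2. The entry at $a-\alpha$ occurs inside the loop.* The trajectory visits $a$, $b$, $a-\alpha$, $b$ in this order, and it also visits $b+\beta$. Hence $\tau\ge3\Delta+2\alpha+2\beta$. Add twice this inequality to $\gamma-2$ times the inequality $\tau\ge L$. This gives

$$\gamma\tau-4k\ge2\Delta+L-2\ge\eta\Delta\ge\eta(|b|-|a|).\qquad∎$$
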